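# A Spectral Algorithm with Degree Weights and the Exact Threshold for Two Overlapping Communities in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the phase transition of the stochastic blockmodel with overlaps (SBMO) for two communities and bounded degrees. In the symmetric model, it occurs when an explicit Poisson series $\Lambda$ equals one. If $\Lambda\le 1$, no estimator classifies the nodes better than a rule that reads only their degrees. If $\Lambda>1$, a polynomial-time spectral algorithm separates the communities. This holds for every degree and every size of the overlap. All other two-community models with overlap are shown to be easy, so weak recovery of two overlapping communities has no computational gap. The algorithm counts paths weighted by the degrees of their nodes. It extends to any number of exchangeable communities, needs no pure node, and works strictly below the non-backtracking threshold, by a factor that can be arbitrarily large.

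## 1 Introduction

For two disjoint communities of equal size in a sparse graph, the limit of community detection is known exactly. As predicted in [2], the communities can be partly recovered if and only if the Kesten–Stigum condition holds [3, 4, 5]. The spectrum of the non-backtracking matrix reaches this limit [6].

Kaufmann, Bonald and Lelarge [1] introduced the SBMO to describe communities that overlap, and proved consistency of a spectral estimator for logarithmic degrees. They then asked what happens at bounded degree. Their test case has two communities, with connectivity $a$ inside and $b$ across. A fraction $s$ of the nodes belongs to the first community only, a fraction $s$ to the second only, and the others to both. They predicted that the non-backtracking method works when
$$\kappa:=\frac{s(a-b)^2}{a+b}>\frac{2-3s}{s}.\tag{1}$$
They also conjectured that this method is not optimal, since degrees help to discard the nodes of the overlap. No value was proposed for the true threshold at a fixed degree.

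We prove that the two communities can be told apart if and only if
$$\Lambda=\kappa\sum_{j\ge0}\frac{e^{-d}d^j}{j!}\cdot\frac{s}{s+(1-2s)\,2^{j+1}e^{-d}}>1,\qquad d=(1-s)(a+b),\tag{2}$$
and that this is then feasible in polynomial time.

Each half of the proof meets an obstacle caused by the overlap. For the algorithm, the right weights depend on the graph itself, and they must also suppress the dominant eigenvector, which only reflects how many communities a node has. For the converse, the linear contraction of information that settles the case of disjoint communities can fail at nodes of large degree. We show that it is restored by averaging over the degree.

Section 2 sets up the problem and Section 3 discusses earlier results. Section 4 studies weighted paths. Section 5 contains the algorithm and the main theorems, and Section 6 discusses the threshold. Technical proofs are in the appendices.

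**Notation.** Membership vectors are rows. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The Poisson law of mean $\mu$ is $\mathrm{Po}_\mu$. We let $\Pi_0=\mathbf 1\mathbf 1^T/K$ and $\Pi=I_K-\Pi_0$. An event holds w.h.p. if its probability tends to one, and $o_P(1)$ tends to zero in probability. Constants $C$ may depend on the model but not on $n$.

## 2 The sparse SBMO

### 2.1 The model

Fix a symmetric $K\times K$ matrix $B$ with nonnegative entries and a law $\pi$ on $\{0,1\}^{1\times K}\setminus\{0\}$. The rows $Z_1,\dots,Z_n$ of the membership matrix $Z$ are independent with law $\pi$. Given $Z$, distinct nodes $i,j$ are joined independently with probability $Z_iBZ_j^T/n$. This is the model of [1] with $\alpha_n=1$ and random memberships. We observe the adjacency matrix $\hat A$, whose degrees are $\hat d_i$. The parameters $B$ and $\pi$ are known.

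Let $r(z)$ be the number of ones in $z$. A node is *pure* if $r(Z_i)=1$.

We use the local convergence of such graphs [20, Chapter 3]. Consider the tree whose root has type distributed as $\pi$, and in which a node of type $z$ has independent Poisson numbers of children of each type $z'$, with means $zBz'^T\pi(z')$. For fixed $t$, the empirical law of the balls of radius $t$, with their types, converges in probability to the law of this tree cut at depth $t$.

### 2.2 Performance metrics

As in [1], $\mathrm{MisC}(\hat Z,Z)$ is the number of nodes with $\hat Z_i\ne Z_i$, minimized over permutations of the community labels.

The degree of a node is already informative about its number of communities. The question is whether one can learn which communities these are. We therefore adapt the definition of [7]. An estimator $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if, for some $\epsilon>0$, the following holds w.h.p.: there are $z,z'$ in the support of $\pi$, with $r(z)=r(z')$, such that the averages of $\hat\sigma$ over $\{i:Z_i=z\}$ and $\{i:Z_i=z'\}$ differ by at least $\epsilon$. For $K=2$, this means separating the two kinds of pure nodes better than chance.

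### 2.3 Exchangeable models

We call the model *exchangeable* if:

- $B=(a-b)I_K+b\mathbf 1\mathbf 1^T$, with $a,b\ge0$ and $a\ne b$;
- $\pi$ is invariant under permutations of the communities;
- $r(z)$ is not constant under $\pi$.

When $r$ is constant, all expected degrees are equal, which is the setting of [6]. For $K=2$, the exchangeable models are those of the introduction, with $0<s<1/2$. The next result, proved in Appendix A, shows that they are the only two-community models with overlap that have a threshold.

**Proposition 1.** *Let $K=2$, let $B$ be invertible, and let $\pi$ give positive mass to the three membership vectors. If the model is not exchangeable, weak recovery is achievable in linear time.*

From now on the model is exchangeable. Let $z\sim\pi$ and $r=r(z)$, and set
$$\beta=\frac{a+(K-1)b}{K},\qquad \theta=\frac{a-b}{K\beta}\in[-1,1],\qquad d=\beta\,\mathbb E[r],\qquad \chi(r)=\frac{r(K-r)}{K(K-1)}.$$
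Then
$$B=K\beta\,\Pi_0+(a-b)\Pi,\qquad \mathbb E[z^Tz\mid r]=\frac{r^2}{K}\Pi_0+\chi(r)\Pi.\tag{3}$$
We let $J$ have law $\mathrm{Po}_{dr}$ given $z$. The pair $(z,J)$ is the limit in law of $(Z_i,\hat d_i)$.

## 3 Related work

**Models.** Exact thresholds at bounded degree are known for two symmetric communities [3, 4, 5] and for their degree-corrected version [9]. In [9], the degree parameters are independent of the communities and the plain non-backtracking matrix is optimal. The Kesten–Stigum bound is also sharp for three and four symmetric communities at large degree [13], and a recent preprint treats three communities at every degree [14]. It is not sharp for two very unbalanced communities [15].

For overlapping communities, Hopkins and Steurer [8] reach a conjectured computational threshold in the mixed-membership model. Their membership vectors are normalized, so degrees carry no information. Noguchi and Kawamoto [16] use the replica method to find the limit of the modularity matrix in a different model with an overlap. We know of no earlier exact information-theoretic threshold for the SBMO at bounded degree.

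**Algorithms.** Stephan and Massoulié [10] extend non-backtracking spectral theory to unequal expected degrees. In our model, the eigenvalue that carries the communities leaves their bulk under condition (1). They also allow independent edge weights. Optimizing such weights is an idea from labelled blockmodels [11, 10], recently used for hypergraphs [12]. These results do not cover weights that are functions of the observed degrees. The suggestion to use degrees in the SBMO comes from [1], where it takes the form of a hard clustering step.

**Techniques.** Self-avoiding paths were introduced in this context by Massoulié [4], and our enumeration of pairs of paths follows [5, 8]. The converse uses the reduction to a tree of [3] and a recursion on the second moment of the posterior mean, as is usual for tree reconstruction [17, 18]. The new ingredients are the centering of paths through their degree weights (Section 4.2) and Lemmas 6 and 7.

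## 4 Spectral analysis of degree-weighted paths

### 4.1 Expected path weights

For a bounded function $\varphi$ on $\mathbb N$, define a weighted version of the overlap matrix of [1] by $O(\varphi)=\mathbb E[\varphi(J)z^Tz]$. By (3), it commutes with $B$, and
$$O(\varphi)B=\rho(\varphi)\Pi_0+\lambda(\varphi)\Pi,\tag{4}$$
where
$$\rho(\varphi)=\beta\,\mathbb E[r^2\varphi(J)],\qquad \lambda(\varphi)=(a-b)\,\mathbb E[\chi(r)\varphi(J)].$$

This is the transfer matrix of a node on a path, when that node has weight $\varphi(j)$ and $j$ is its number of edges off the path. Each step multiplies the community signal by $\lambda(\varphi)$ and the variance by $\rho(\varphi^2)$. We therefore maximize $\lambda(\varphi)^2/\rho(\varphi^2)$. Let
$$f(j)=\frac{K\,\mathbb E[\chi(r)\mathrm{Po}_{dr}(j)]}{\mathbb E[r^2\mathrm{Po}_{dr}(j)]},\qquad \Lambda=\theta^2\rho(f^2)=\frac{(a-b)^2}{\beta}\sum_{j\ge0}\frac{\big(\mathbb E[\chi(r)\mathrm{Po}_{dr}(j)]\big)^2}{\mathbb E[r^2\mathrm{Po}_{dr}(j)]}.\tag{5}$$
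For $K=2$, this is the quantity in (2).

**Proposition 2.** *The function $f$ is not constant and takes its values in $[0,1]$. For all bounded $\varphi$, one has $\lambda(\varphi)=\theta\rho(f\varphi)$. Moreover,*
$$\Lambda=\max_{\varphi\ne0}\frac{\lambda(\varphi)^2}{\rho(\varphi^2)}>\frac{\lambda(1)^2}{\rho(1)}=:\Lambda_{\mathrm{NB}}.$$

The proof is in Appendix A. The inequality $\Lambda_{\mathrm{NB}}>1$ is the non-backtracking condition, and it reduces to (1) for $K=2$.

### 4.2 Observed path matrix

Assume $\Lambda>1$. Along a long path, the term $\rho(f)\Pi_0$ in (4) would dominate. We cancel it by giving a centered weight to one node in every $\ell$. Let
$$f_*=f-\frac{\rho(f)}{\rho(1)},\qquad g=\frac{f}{\lambda(f)},\qquad g_*=\frac{f_*}{\lambda(f_*)}.$$
Here $\lambda(f_*)=\theta\rho(f_*^2)$ is nonzero because $f$ is not constant. We have
$$\lambda(g)=\lambda(g_*)=1,\qquad \rho(g_*)=0,\qquad \rho(g^2)=1/\Lambda .$$
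Fix an integer $\ell\ge2$ large enough that
$$\delta:=\big(\rho(g_*^2)\,\Lambda^{1-\ell}\big)^{1/\ell}<1.$$
Set $g_i=g_*$ if $\ell$ divides $i$, and $g_i=g$ otherwise.

A *path* $\gamma=(x_0,\dots,x_k)$ is a sequence of distinct nodes. Its weight is
$$\omega(\gamma)=\prod_{i=1}^{k}\hat A_{x_{i-1},x_i}\prod_{i=1}^{k-1}g_i(\hat d_{x_i}-2),$$
understood to be zero if an edge is missing. Let $L=O(\log n)$ be the least multiple of $\ell$ with $\delta^L\le n^{-2}$. Define $\hat Y_{u,v}$ as the sum of $\omega(\gamma)$ over the paths of length $L$ from $u$ to $v$. The matrix $\hat Y$ is symmetric, since $g_{L-i}=g_i$.

Let $q_0=\mathbb E[\chi(r)]>0$. For $m\ge1$, let
$$q_m(\varphi)=d\,\mathbb E[r\chi(r)\varphi(J)]\prod_{i=1}^{m-1}\rho(g_i^2),\qquad q_m=q_m\big(g_m(\cdot+1)^2\big).\tag{6}$$
Since $|q_m(\varphi)|\le C\delta^m\sup|\varphi|$, the sum $q=\sum_{m\ge0}q_m$ is finite. The following result is proved in Appendix C.

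**Theorem 3.** *Let $\Lambda>1$. Let the columns of $\hat U$ be orthonormal eigenvectors of $\hat Y$ for its $K-1$ eigenvalues of largest modulus. For any bounded $\varphi$, with $D_\varphi=\mathrm{Diag}(\varphi(\hat d_i))$,*
$$\frac1n\,\hat U^TD_\varphi Z\,\Pi\,Z^TD_\varphi\hat U\ \longrightarrow\ \frac{\big(\mathbb E[\chi(r)\varphi(J+1)]\big)^2}{q}\,I_{K-1}\qquad\text{in probability.}$$

Take $\varphi=1$ and note that $\Pi Z^TZ\Pi/n\to q_0\Pi$. All the principal angles between the column spaces of $\hat U$ and $Z\Pi$ then have squared cosine tending to $q_0/q>0$. The embedding thus captures every contrast between communities.

## 5 The algorithm and the exact threshold

### 5.1 Description of the algorithm

Let $c_*=\mathbb E[\chi(r)\mathbf 1_{J=0}]/\sqrt q$ and $M=2\sqrt K/c_*$.

> **Algorithm 1** (spectral algorithm with degree weights)
>
> 1. Enumerate the paths of length $L$ in the graph and form $\hat Y$.
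> 2. Compute $\hat U$. Let $\xi$ be $\sqrt n$ times its first column.
> 3. Output independent signs $\hat\sigma_i$ with means $\max(-1,\min(1,\xi_i/M))$.

The expected number of paths of length at most $L$ in the graph is at most $nC^L=n^{O(1)}$. We stop the enumeration if it exceeds $n$ times this bound, which has probability at most $1/n$. The running time is then polynomial, with an exponent that depends on the model.

### 5.2 Main results

**Theorem 4.** *In every exchangeable SBMO with $\Lambda>1$, Algorithm 1 achieves weak recovery.*

*Proof.* Let $\varphi=1$ or $\varphi=\mathbf 1_{\{1\}}$. Theorem 3 gives
$$\Big\|\frac1n\sum_i\varphi(\hat d_i)\,\xi_iZ_i\Pi\Big\|\ge c_*-o_P(1).$$
The mean of $\hat\sigma_i$ differs from $\xi_i/M$ by at most $\xi_i^2/M^2$, and $\sum_i\xi_i^2=n$. Since the signs are conditionally independent,
$$\Big\|\frac1n\sum_i\varphi(\hat d_i)\,\hat\sigma_iZ_i\Pi\Big\|\ge\frac{c_*}{M}-\frac{\sqrt K}{M^2}-o_P(1)=\frac{c_*}{2M}-o_P(1).\tag{7}$$

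Let $\Delta$ be the largest difference between the averages of $\hat\sigma$ on two types with the same $r$. As $\mathbb E[z\Pi\mid r]=0$, the left side of (7) with $\varphi=1$ is at most $\sqrt K\Delta+o_P(1)$. Hence $\Delta$ is bounded away from zero w.h.p. ∎

For $K=2$, the *degree rule* assigns to a node of degree $j$ a type $z$ that maximizes
$$\pi(z\mid j)\propto\pi(z)\,\mathrm{Po}_{dr(z)}(j).$$
Its fraction of misclassified nodes tends to
$$e_0=1-\sum_{j\ge0}\max\big\{s\,\mathrm{Po}_d(j),\ (1-2s)\,\mathrm{Po}_{2d}(j)\big\}.$$

**Theorem 5.** *Let $K=2$, $0<s<1/2$, and $a,b\ge0$ with $a\ne b$. Let $\Lambda$ be given by (2).*

1. *If $\Lambda\le1$, weak recovery is impossible, and every estimator satisfies $\mathrm{MisC}(\hat Z,Z)/n\ge e_0-o_P(1)$.*
2. *If $\Lambda>1$, weak recovery is achievable in polynomial time. Moreover, for some $\epsilon>0$, a polynomial-time estimator satisfies $\mathrm{MisC}(\hat Z,Z)/n\le e_0-\epsilon$ w.h.p.*

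With Proposition 1, this decides weak recovery for every two-community SBMO that has an invertible $B$ and all three kinds of nodes. Whenever weak recovery is possible, it is possible in polynomial time.

### 5.3 Proof of Theorem 5

Write $\sigma(z)=z_1-z_2\in\{1,-1,0\}$. Then
$$zBz'^T=\beta\,r(z)r(z')\big(1+\theta\sigma(z)\sigma(z')\big).\tag{8}$$
Let $N$ have law $\mathrm{Po}_d$, and set
$$p=\frac{s}{1-s},\qquad c=\frac{2(1-p)}{p}\,e^{-d},\qquad W_c=\frac1{1+c\,2^N}.$$
Then $\kappa=\theta^2dp$ and $\Lambda=\kappa\,\mathbb E[W_c]$.

**Above the threshold.** Weak recovery follows from Theorem 4. Since $\Lambda>1$, we have $dp>1$, so $c<2(d-1)e^{-d}<1$. This is equivalent to $s\,\mathrm{Po}_d(1)>(1-2s)\mathrm{Po}_{2d}(1)$, so the degree rule declares nodes of degree one to be pure.

Modify the rule on these nodes only, by choosing the pure type with $\sigma(\hat Z_i)=\hat\sigma_i$. The other nodes contribute the same limit under both permutations of the labels. Under the better permutation, the number of correctly classified nodes of degree one, divided by $n$, is
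$$s\,\mathrm{Po}_d(1)+\Big|\frac1{2n}\sum_{i:\hat d_i=1}\hat\sigma_i\,\sigma(Z_i)\Big|+o_P(1).$$
By (7) with $\varphi=\mathbf 1_{\{1\}}$, the middle term is bounded away from zero w.h.p. This proves the second statement.

**A recursion on the tree.** Assume now $\Lambda\le1$. Let $\tilde\pi(z)\propto r(z)\pi(z)$. This law gives mass $p/2$ to each pure type. By (8), a node of type $z$ in the tree of Section 2.1 has $\mathrm{Po}_{dr(z)}$ children. Their types are independent, with law $\tilde\pi(z')(1+\theta\sigma(z)\sigma(z'))$.

Let the observation $\mathcal O_t$ consist of the shape of the tree down to depth $t$ and the types at depth $t$. Let $\tilde{\mathbb P}$ be the law of the tree when the root type $z_\circ$ has law $\tilde\pi$. Set
$$m_t=\tilde{\mathbb E}[\sigma(z_\circ)\mid\mathcal O_t],\qquad x_t=\tilde{\mathbb E}[m_t^2].$$
The law of $m_t$ is symmetric.

Suppose the root has type $z$ and $k$ children. The observations of their subtrees are then independent. Each has density $1+\theta\sigma(z)m_t$ with respect to the law of $\mathcal O_t$ under $\tilde{\mathbb P}$. Let $u_j$ be $\theta$ times the value of $m_t$ at the $j$-th child, and set
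$$Q_\pm=\prod_{j=1}^k(1\pm u_j),\qquad S=\frac{Q_+-Q_-}2,\qquad T=\frac{Q_++Q_-}2 .\tag{9}$$

Under $\tilde{\mathbb P}$, a root with $k$ children is pure with probability $w_k=1/(1+c\,2^{k-1})$. The probability of having $k$ children is $p\,\mathrm{Po}_d(k)/w_k$. Given $k$, the observations have joint density $1-w_k+w_kT$, and Bayes' rule gives $m_{t+1}=w_kS/(1-w_k+w_kT)$. Therefore
$$x_{t+1}=p\sum_{k\ge1}\mathrm{Po}_d(k)\ \mathbb E\Big[\frac{w_kS^2}{1-w_k+w_kT}\Big].\tag{10}$$
In this expectation, the $u_j$ are independent and symmetric, with second moment $y=\theta^2x_t$.

If the expectation in (10) were at most $kyw_k$, we would get $x_{t+1}\le\Lambda x_t$. This bound is false in general: it fails for $u_j=\pm1$, $k=3$ and $w_k<1/9$. Moreover, $w_k\to0$ as $k$ grows. The next lemma weighs the possible loss at such nodes against a gain at the others. Let $h(\tau)=\min(\tau/4,1)$.

**Lemma 6.** *Let $k\ge1$ and let $u_1,\dots,u_k$ be independent symmetric variables in $[-1,1]$, each with second moment $y$. With the notation (9), for all $w\in(0,1)$,*
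$$\mathbb E\Big[\frac{wS^2}{1-w+wT}\Big]\le ky\Big(w-h\big((k-1)y\big)\big(w-\tfrac13\big)\Big).$$

The following lemma shows that the gain prevails on average.

**Lemma 7.** *Let $d,c>0$ be arbitrary, $N\sim\mathrm{Po}_d$ and $W_c=1/(1+c\,2^N)$.*

1. *If $\mathbb E[W_c]\ge1/2$, then $\mathbb E[h(Ny)(W_c-1/3)]>0$ for all $y>0$.*
2. *If $c\le(d-2)e^{-d}$, then $\mathbb E[W_c]>1/2$.*

Both lemmas are proved in Appendix B. Insert Lemma 6 in (10) and use $k\,\mathrm{Po}_d(k)=d\,\mathrm{Po}_d(k-1)$. This gives
$$x_{t+1}\le x_t\,\Phi(x_t),\qquad \Phi(x)=\kappa\,\mathbb E\big[W_c-h(N\theta^2x)(W_c-\tfrac13)\big].$$

We claim that $\Phi(x)<1$ for all $x>0$.

- If $\mathbb E[W_c]\ge1/2$, the first part of Lemma 7 gives $\Phi(x)<\Lambda\le1$.
- If $\mathbb E[W_c]<1/2$, then $dp<2$. Indeed, $dp\ge2$ would give $c\le(d-2)e^{-d}$, contradicting the second part. Hence $\kappa<2$. Choose $c'<c$ with $\mathbb E[W_{c'}]=1/2$. As $h\le1$, replacing $W_c$ by the larger $W_{c'}$ cannot decrease $\Phi$. The first part then gives $\Phi(x)<\kappa/2<1$.

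Since $\Phi$ is continuous, $x_t$ decreases to zero.

**Back to the graph.** The last ingredient, also proved in Appendix B, transfers this decay to the graph.

**Lemma 8.** *Assume $x_t\to0$. Let $\psi_1,\dots,\psi_n$ be functions from types to $[-1,1]$, which may depend on $\hat A$ and on independent randomness. Then*
$$\frac1n\sum_{i=1}^n\Big(\psi_i(Z_i)-\sum_z\pi(z\mid\hat d_i)\,\psi_i(z)\Big)\to0\qquad\text{in }L^2 .$$

Taking $\psi_i(z)=\hat\sigma_i\sigma(z)$ gives $n^{-1}\sum_i\hat\sigma_i\sigma(Z_i)\to0$, which rules out weak recovery.

Next, for each of the two permutation matrices $P$, take $\psi_i(z)=\mathbf 1\{\hat Z_iP=z\}$. The fraction of correctly classified nodes is then at most
$$\frac1n\sum_i\max_z\pi(z\mid\hat d_i)+o_P(1)=1-e_0+o_P(1).\qquad∎$$

## 6 Discussion of the threshold

### 6.1 Two communities

If an oracle deleted the overlap, the remaining $2sn$ nodes would form an ordinary blockmodel, with threshold $\kappa=1$. (The constant $2$ in the corresponding heuristic of [1] should be $1/s$.)

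We always have $\Lambda<\kappa$. Conversely, $\kappa\ge2$ implies $dp\ge2$, hence $\Lambda>1$ by Lemma 7. The critical surface therefore lies in $\{1<\kappa<2\}$. Not knowing the overlap costs less than a factor two, whereas condition (1) costs the unbounded factor $(2-3s)/s$.

For fixed $\kappa$, we have $c\le2de^{-d}/\kappa$, so $c\,2^N\to0$ in probability as $d\to\infty$. Thus $\Lambda\to\kappa$ when the degrees grow or when $s\to0$. The oracle threshold is reached in these limits, in line with the heuristic of [1].

In the numerical example of [1], where $s=1/3$ and $b=0$, condition (1) reads $a>9$. The series (2) crosses one at $a\approx5.2$.

### 6.2 More communities

For $K\ge3$, we do not claim that $\Lambda=1$ is the information-theoretic threshold. It is, however, a barrier for local algorithms started from a few known labels, such as a fixed number of rounds of belief propagation. The following analogue of results in [21, 22] is proved in Appendix B.

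**Proposition 9.** *Let $K\ge2$ and $\Lambda<1$. Reveal each $Z_i$ independently with probability $\epsilon$. Let $\mathcal B_t$ be the ball of radius $t$ around node $1$, with its revealed labels. There is a constant $C$, independent of $t$ and $\epsilon$, such that*
$$\limsup_{n\to\infty}\ \mathbb E\big\|\mathbb E[Z_1\Pi\mid\mathcal B_t]\big\|^2\le C\epsilon .$$

## 7 Conclusion

In a sparse network with overlaps, the degree of a node indicates how reliably it passes on community information. Weighting paths accordingly improves on the non-backtracking threshold in every exchangeable SBMO. For two communities, no method can go further.

Several questions remain. Our running time deteriorates near the threshold, and a weighted non-backtracking matrix might achieve the same result in nearly linear time. The algorithm also uses the parameters of the model. Finally, we have determined neither the optimal error above the threshold nor the information-theoretic threshold for $K\ge3$.

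## References

[1] E. Kaufmann, T. Bonald, M. Lelarge. A spectral algorithm with additive clustering for the recovery of overlapping communities in networks. arXiv:1506.04158.

[2] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84, 2011.

[3] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[4] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[5] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. arXiv:1311.4115.

[6] C. Bordenave, M. Lelarge, L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. arXiv:1501.06087.

[7] E. Abbe, C. Sandon. Detection in the stochastic block model with multiple clusters. arXiv:1512.09080.

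[8] S. Hopkins, D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.

[9] L. Gulikers, M. Lelarge, L. Massoulié. An impossibility result for reconstruction in a degree-corrected planted-partition model, arXiv:1511.00546; Non-backtracking spectrum of degree-corrected stochastic block models, arXiv:1609.02487.

[10] L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

[11] S. Heimlicher, M. Lelarge, L. Massoulié. Community detection in the labelled stochastic block model. arXiv:1209.2910.

[12] M. Fernandez V, L. Stephan, Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.

[13] E. Mossel, A. Sly, Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362.

[14] OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026.

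[15] F. Caltagirone, M. Lelarge, L. Miolane. Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680.

[16] C. Noguchi, T. Kawamoto. Fragility of spectral clustering for networks with an overlapping structure. arXiv:2003.02463.

[17] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[18] C. Borgs, J. Chayes, E. Mossel, S. Roch. The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. arXiv:math/0604366.

[19] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[20] R. van der Hofstad. *Random Graphs and Complex Networks*, Volume 2. Cambridge University Press, 2024.

[21] S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32, 2004.

[22] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62, 2016.

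## Appendix A. Properties of the model

### A.1 Proof of Proposition 1

Let $a_1,a_2$ be the diagonal entries of $B$ and $b$ its other entry. Let $\pi_1,\pi_2,\pi_{12}$ be the three masses of $\pi$, and let $d_1,d_2$ be the limiting mean degrees of the pure types. Nodes of the overlap have mean degree $d_1+d_2$.

If $d_1\ne d_2$, the two pure types have different limiting fractions of isolated nodes.

Suppose $d_1=d_2=d$. Then $d>0$, as $B$ is invertible. If $a_1=a_2$, then $0=d_1-d_2=(a_1-b)(\pi_1-\pi_2)$. Invertibility gives $a_1\ne b$, so the model would be exchangeable. Hence $a_1\ne a_2$.

A pure node of community $k$ has on average $\pi_{12}(a_k+b)$ neighbors in the overlap. Its number of neighbors of degree one is therefore asymptotically Poisson, with mean
$$de^{-d}-\pi_{12}(a_k+b)(e^{-d}-e^{-2d}).$$
This depends on $k$. So the fractions of nodes having such a neighbor differ between the two pure types.

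In both cases, let $\hat\sigma_i=1$ if node $i$ has the property considered, and $\hat\sigma_i=-1$ otherwise. Local convergence gives weak recovery. ∎

### A.2 Proof of Proposition 2

The value $f(j)$ is the mean of $K\chi(r)/r^2=(K/r-1)/(K-1)$ under the law of $r$ reweighted by $r^{2+j}e^{-dr}$. This function of $r$ is strictly decreasing, with values in $[0,1]$. As $j\to\infty$, $f(j)$ tends to its value at the largest possible $r$. Since $r$ is not constant, $f(0)$ is strictly larger than this limit.

By the definition of $f$, we have $K\,\mathbb E[\chi(r)\varphi(J)]=\mathbb E[r^2f(J)\varphi(J)]$. This is the identity $\lambda(\varphi)=\theta\rho(f\varphi)$. The Cauchy–Schwarz inequality gives $\lambda(\varphi)^2\le\Lambda\rho(\varphi^2)$, with equality exactly when $\varphi$ is proportional to $f$. ∎

## Appendix B. Key ingredients of the impossibility results

### B.1 Proof of Lemma 6

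We may assume $y>0$. Write $\tau=(k-1)y$ and $h=h(\tau)$. With the convention $0/0=0$, let
$$F=\mathbb E\Big[\frac{S^2}{1-w+wT}\Big],\qquad F_0=\mathbb E[S^2],\qquad F_1=\mathbb E\Big[\frac{S^2}{T}\Big].$$
For $\alpha\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\frac{S^2}{1-w+wT}\le\frac{(1-\alpha)^2S^2}{1-w}+\frac{\alpha^2S^2}{wT}.$$
Taking expectations and minimizing over $\alpha$, we obtain
$$\frac1F\ge\frac{1-w}{F_0}+\frac{w}{F_1}.\tag{11}$$

**Bound on $F_0$.** The variable $S$ is the sum of the products of the $u_j$ over the subsets of odd size. These products are orthogonal, so
$$F_0=\sum_{j\ge0}\binom k{2j+1}y^{2j+1}\le ky\,\frac{\sinh\tau}{\tau}.$$
We claim that $(1-\tau/4)\sinh(\tau)/\tau\le1$ for $0<\tau<4$. With $v=\tau/4$ and $a_j=16^j/(2j+1)!$, the claim reads
$$\sum_{j\ge1}a_jv^{2j-1}(1-v)\le1 .$$
We have $a_1=8/3$, $a_2=32/15$ and $\sum_{j\ge3}a_j=\sinh(4)/4-29/5<1.1$. The maximum of $v^{2j-1}(1-v)$ is $1/4$ for $j=1$, is $27/256$ for $j=2$, and is below $0.07$ for $j\ge3$. The sum is thus at most $2/3+9/40+0.077<1$. Hence $ky/F_0\ge1-h$, which is trivial for $\tau\ge4$.

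**Bound on $F_1$.** We have $T^2-S^2=R$, where $R=\prod_j(1-u_j^2)$. Condition on the $|u_j|$. Then $R$ is fixed and $T$ has mean one. If $R>0$, Jensen's inequality shows that $S^2/T=T-R/T$ has conditional mean at most $1-R$. If $R=0$, the same bound holds because $S^2/T=T$. Thus $F_1\le1-(1-y)^k$.

Let $b_k=\dfrac{2-(k+1)y}{2+(k-1)y}$. Then $b_1=1-y$ and
$$(1-y)b_k-b_{k+1}=\frac{k(k+1)y^3}{(2+(k-1)y)(2+ky)}\ge0 .$$
By induction, $(1-y)^k\ge b_k$. So $F_1\le1-b_k=ky/(1+\tau/2)$, and $ky/F_1\ge1+2h$.

**Conclusion.** By (11),
$$\frac{ky}{F}\ge(1-w)(1-h)+w(1+2h)=1+3h\big(w-\tfrac13\big)>0.$$
The lemma follows, because
$$\Big(w-h\big(w-\tfrac13\big)\Big)\Big(1+3h\big(w-\tfrac13\big)\Big)=w+3h(1-h)\big(w-\tfrac13\big)^2\ge w.\qquad∎$$

### B.2 Proof of Lemma 7

**First part.** We use the identity $\mathbb E[N\varphi(N)]=d\,\mathbb E[\varphi(N+1)]$ and the relation $1/(1+c\,2^{N+1})=W_c/(2-W_c)$. The map $w\mapsto w/(2-w)$ is increasing and strictly convex, and equals $1/3$ at $1/2$. By Jensen's inequality,
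$$\mathbb E\big[N(W_c-\tfrac13)\big]=d\,\Big(\mathbb E\Big[\frac{W_c}{2-W_c}\Big]-\frac13\Big)>0 .$$
In particular, there is a largest $j_*\ge1$ with $1/(1+c\,2^{j_*})>1/3$. The factor $W_c-1/3$ is positive exactly when $N\le j_*$, and $h(jy)/j$ is nonincreasing in $j\ge1$. Hence, pointwise,
$$h(Ny)\big(W_c-\tfrac13\big)\ge\frac{h(j_*y)}{j_*}\,N\big(W_c-\tfrac13\big).$$
Taking expectations proves the claim.

**Second part.** Let $\eta=1-\log2$. Maximizing over $d$,
$$c\,2^d\le(d-2)e^{-\eta d}\le\frac{e^{-1-2\eta}}{\eta}<0.66<2^{-1/2}.$$
Let $\mu=\lceil2d\rceil/2$. Then $d\le\mu<d+1/2$, so $c<2^{-\mu}$. Let $N'\sim\mathrm{Po}_\mu$ and $\psi(x)=\tanh(x\log(2)/2)$. Since $N'$ stochastically dominates $N$,
$$\mathbb E[W_c]>\mathbb E\Big[\frac1{1+2^{N'-\mu}}\Big]=\frac12-\frac12\,\mathbb E[\psi(N'-\mu)].$$
It remains to show that $\mathbb E[\psi(N'-\mu)]\le0$.

Let $x\ge0$ range over the values for which $\mu+x$ is an integer. Then $\mu-x$ is an integer too. Set $\Delta(x)=\mathrm{Po}_\mu(\mu+x)-\mathrm{Po}_\mu(\mu-x)$, which is positive for $x>\mu$.

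For $x\le\mu$, consider $R(x)=\mathrm{Po}_\mu(\mu+x)/\mathrm{Po}_\mu(\mu-x)$. Its first value is either $R(0)=1$ or $R(1/2)=\mu/(\mu+1/2)<1$. The quotient
$$\frac{R(x+1)}{R(x)}=\frac{\mu^2}{(\mu+x+1)(\mu-x)}$$
increases with $x$. So once $R$ exceeds one, it stays above one.

There is therefore $x_*>0$ such that $\Delta(x)\le0$ for $x<x_*$ and $\Delta(x)>0$ for $x\ge x_*$. Since $\psi$ is odd and $\psi(x)/x$ decreases on $(0,\infty)$,
$$\mathbb E[\psi(N'-\mu)]=\sum_{x>0}\psi(x)\Delta(x)\le\frac{\psi(x_*)}{x_*}\sum_{x>0}x\,\Delta(x)=\frac{\psi(x_*)}{x_*}\,\mathbb E[N'-\mu]=0.\qquad∎$$

### B.3 Proof of Lemma 8

First consider the tree with root law $\pi$. If the root has $k$ children, its posterior given $\mathcal O_{t+1}$ is proportional to $\pi(z\mid k)\prod_j(1+\sigma(z)u_j)$. Given the root type, each child's observation has density at most $2$ with respect to $\tilde{\mathbb P}$. So the $u_j$ tend to zero in probability as $t\to\infty$. Let $\epsilon_t$ be the mean total variation distance between the posterior given $\mathcal O_t$ and $\pi(\cdot\mid k)$. We have shown that $\epsilon_t\to0$.

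Now fix $t\ge1$ and let $I$ be the set of nodes at distance less than $t$ from node $1$ in the graph. Given $\hat A$ and $Z_{I^c}$, the probability that $Z_I=(z_i)_{i\in I}$ is proportional to
$$\prod_{i\in I}\pi(z_i)\prod_{\text{edges }ij\text{ meeting }I}z_iBz_j^T\prod_{\text{non-edges }ij\text{ meeting }I}\Big(1-\frac{z_iBz_j^T}n\Big),$$
where $z_j=Z_j$ for $j\notin I$.

W.h.p., the ball of radius $t$ is a tree with at most $\log n$ nodes, and the type frequencies outside $I$ are within $n^{-1/3}$ of $\pi$. The last product is then $(1+o(1))\prod_{i\in I}e^{-dr(z_i)}$, uniformly in $(z_i)$. Up to the factor $1+o(1)$, we obtain the posterior on the tree given $\mathcal O_t$. By local convergence,
$$\limsup_n\ \mathbb E\big\|\mathbb P(Z_1\in\cdot\mid\hat A,Z_{I^c})-\pi(\cdot\mid\hat d_1)\big\|_{TV}\le\epsilon_t .$$

The event $\{2\notin I\}$ is determined by $\hat A$ and holds w.h.p. On this event, apply the conditional Jensen inequality, and then let $t\to\infty$. This gives
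$$\mathbb E\big\|\mathbb P(Z_1\in\cdot\mid\hat A,Z_2)-\pi(\cdot\mid\hat d_1)\big\|_{TV}\to0.\tag{12}$$

Finally, expand the square of the average in the lemma. In the term indexed by $i\ne j$, condition on $\hat A$, on $Z_j$ and on the independent randomness. By symmetry between the nodes, this term is at most a constant times the quantity in (12). The diagonal terms contribute $O(1/n)$. ∎

### B.4 Proof of Proposition 9

By local convergence, we may work on the tree. Let $\varsigma(z)=z\Pi/r(z)$. Then $\|\varsigma\|\le1$ and
$$zBz'^T=\beta\,r(z)r(z')\big(1+K\theta\,\varsigma(z)\varsigma(z')^T\big).$$
Under the root law $\tilde\pi\propto r\pi$, let $m_t$ be the conditional mean of $\varsigma(z_\circ)$ given $\mathcal B_t$, and let $x_t=\tilde{\mathbb E}\|m_t\|^2$. We have $\tilde{\mathbb E}[m_t]=0$ and $x_0\le\epsilon$.

Suppose the root is not revealed and has $k$ children, with messages $m^{(1)},\dots,m^{(k)}$. As in Section 5.3, $m_{t+1}=X/D$, where
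$$(D,X)=\sum_z\tilde\pi(z\mid k)\,\big(1,\varsigma(z)\big)\prod_{j=1}^k\big(1+K\theta\,\varsigma(z)\,m^{(j)T}\big).$$
Its second moment is $\mathbb E[\|X\|^2/D]$, computed with independent copies $m^{(j)}$ of $m_t$. Since $\|X\|\le D$,
$$\frac{\|X\|^2}{D}\le\|X\|^2+\|X\|^2(1-D)+D(1-D)^2 .$$

By exchangeability, $X$ has no constant term, and $D-1$ has no constant or linear term. For $k\ge1$, the linear part of $X$ is $\theta f(k-1)\sum_jm^{(j)}$.

Expand the right side. A term in which some $m^{(j)}$ occurs exactly once has mean zero. Apart from the squares of the linear terms of $X$, each remaining term contains two different messages at least twice each. The mean is therefore at most $k\theta^2f(k-1)^2x_t+C^kx_t^2$.

The average of $kf(k-1)^2$ over $k$ is $\rho(f^2)$, and $k$ has all exponential moments. Hence
$$x_{t+1}\le\epsilon+\Lambda x_t+Cx_t^2 .$$
For small $\epsilon$, induction gives $x_t\le2\epsilon/(1-\Lambda)$. The same expansion at the root, with $\pi$ and $z\Pi$ in place of $\tilde\pi$ and $\varsigma$, bounds the quantity of the proposition by $K\epsilon+C\sup_tx_t$. For $\epsilon$ bounded away from zero, the claim is trivial. ∎

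## Appendix C. Proof of Theorem 3

We show that $\hat Y$ is close in Frobenius norm to a matrix of rank $K-1$. The main tool is an estimate for the mean of a product of path weights, which preserves the cancellation $\rho(g_*)=0$.

### C.1 Products of transfer matrices

A sequence of functions $\varphi_1,\dots,\varphi_j$ is *simple* if it has the form $(g_i)$, with $i$ running up or down through consecutive integers. It is *double* if it is the termwise product of two simple sequences. Set $\alpha=1$ in the first case and $\alpha=\delta$ in the second. Then
$$\Big\|\prod_{i=1}^jO(\varphi_i)B\Big\|\le C\alpha^j .\tag{13}$$

Indeed, for a simple sequence with $j\ge\ell$, the product equals $\Pi$ by (4). For a double sequence, the bound $|\theta f|\le1$ gives
$$\|O(g_ig_{i'})B\|\le\rho(|g_ig_{i'}|)\le\sqrt{\rho(g_i^2)\rho(g_{i'}^2)},$$
and the product of $\rho(g_i^2)$ over $\ell$ consecutive indices is $\delta^\ell$.

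Suppose now that each factor in (13) is perturbed by at most $\eta$ in norm. Expand the product, and apply (13) to each run of unperturbed factors. The product changes by at most
$$C\alpha^j\big((1+C\eta/\alpha)^j-1\big).\tag{14}$$

### C.2 Expectation of a diagram

A *diagram* is a graph $H$ on a set $V_H$ of nodes, with $e_H$ edges, where $|V_H|+e_H=O(\log n)$. Each node $x$ carries a function $G_x(z,j)$, bounded by a fixed constant.

Some nodes are *marked*. The other nodes have degree two, and the marked nodes cut $H$ into paths called *chains*. We require that the functions at the interior nodes of each chain depend only on $j$ and form a simple or a double sequence.

With $(z_x,J_x)$ independent copies of $(z,J)$, define
$$\hat X_H=\prod_{xy\in H}\hat A_{x,y}\prod_{x\in V_H}G_x(Z_x,\hat d_x-\deg_Hx),\qquad \mathrm{val}(H)=\mathbb E\Big[\prod_{xy\in H}z_xBz_y^T\prod_{x\in V_H}G_x(z_x,J_x)\Big].$$

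**Lemma 10.** *Suppose $H$ has at most $k$ marked nodes and at most $k$ chains, and that its double chains have $m$ edges in total. Then*
$$|\mathrm{val}(H)|\le C^k\delta^m,\qquad\big|n^{e_H}\,\mathbb E[\hat X_H]-\mathrm{val}(H)\big|\le C^k\delta^mn^{-1/4}.$$

*Proof.* Fix the types of the marked nodes. Averaging over the interior of a chain from $x$ to $y$ gives the factor
$$z_xB\Big(\prod_iO(\varphi_i)B\Big)z_y^T.\tag{15}$$
The first bound follows from (13).

For the second bound, condition on the types outside $V_H$, and write $\mathbb E'$ for the conditional expectation. Except with probability $Ce^{-n^{1/3}/C}$, their frequencies are within $n^{-1/3}$ of $\pi$. The exceptional event is negligible, since $n^{e_H}\mathbb E'|\hat X_H|\le n^{O(1)}$ and $\delta^m\ge n^{-O(1)}$. We exclude it from now on.

Let $N_x$ be the number of neighbors of $x$ outside $V_H$. Given all the types, the $N_x$ are independent of each other and of the edges inside $V_H$. Among the types in $V_H$, the law of $N_x$ depends only on $Z_x$. This law is within $O(n^{-1/3})$ of $\mathrm{Po}_{dr(Z_x)}$ in total variation.

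It remains to handle the edges inside $V_H$ that are not in $H$. If a random set contains each element $e$ independently with probability $p_e$, Möbius inversion shows that any function $\Psi$ of this set has mean
$$\sum_F\Big(\prod_{e\in F}p_e\Big)\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Psi(F').$$
Let $F$ range over the sets of pairs in $V_H$ that are not edges of $H$. Then
$$n^{e_H}\mathbb E'[\hat X_H]=\sum_F\sum_{F'\subseteq F}\frac{(-1)^{|F\setminus F'|}}{n^{|F|}}\ \mathbb E'\Big[\prod_{xy\in H\cup F}Z_xBZ_y^T\prod_{x\in V_H}G_x(Z_x,N_x+\deg_{F'}x)\Big].$$

In each term, mark also the endpoints of $F$. This adds at most $2|F|$ marked nodes and $2|F|$ chains. Given the types of the marked nodes, each chain again contributes a factor (15), with matrices perturbed by $O(n^{-1/3})$. By (13) and (14), the expectation is at most $C^{k+|F|}\delta^m$ in absolute value. So the terms with $F\ne\emptyset$ sum to at most
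$$C^k\delta^m\big((1+2C/n)^{|V_H|^2}-1\big)=C^k\delta^m\,O\big((\log n)^2/n\big).$$

In the term $F=\emptyset$, replace the factors of the chains and of the marked nodes by their Poisson versions, one at a time. There are at most $2k$ factors. By (14), this term differs from $\mathrm{val}(H)$ by at most $C^k\delta^mn^{-1/3}\log n$. ∎

### C.3 Moments

The *shape* of a tuple of paths is its class under relabeling of the nodes. A shape with union $H$ is realized by $(1+o(1))n^{|V_H|}$ tuples, uniformly for $|V_H|=O(\log n)$. By Lemma 10, the total mean weight of these tuples is
$$(1+o(1))\,n^{|V_H|-e_H}\big(\mathrm{val}(H)+O(C^k\delta^mn^{-1/4})\big).\tag{16}$$

Fix $t\ge1$, and define $\Xi\in\mathbb R^{n\times K}$ by
$$\Xi_u=\frac1{\lambda(1)}\sum_{\gamma=(u,x_1,\dots,x_t)}\omega(\gamma)\,Z_{x_t}\Pi .$$
The values we need follow from three rules, all consequences of (4) and (15).

- **Bridge.** A simple chain from $x$ to $y$ with at least $\ell$ interior nodes gives $(a-b)\,z_x\Pi z_y^T$.
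- **Branch.** A simple chain from $x$ to a leaf carrying $z\Pi/\lambda(1)$ gives $z_x\Pi$.
- **Stem.** Suppose two paths share their first $m\ge1$ edges, up to a node $x$. As $\mathbb E[z]B=d\mathbf 1^T$, this chain gives $d\,r(z_x)\prod_{i=1}^{m-1}\rho(g_i^2)$. Multiplying by $\varphi(J_x)\,\Pi z_x^Tz_x\Pi$ and averaging gives $q_m(\varphi)\Pi$.

If the two paths separate at $x$, then $x$ has degree three in $H$. So $\varphi=g_m(\cdot+1)^2$, and the stem gives $q_m\Pi$. If they separate at their starting node, we get $\mathbb E[\Pi z^Tz\Pi]=q_0\Pi$.

**Short paths.** Let $q^{(t)}=\sum_{m<t}q_m+q_t(\lambda(1)^{-2})$. We claim that, in $L^2$,
$$\frac1n\,\Xi^T\Xi\to q^{(t)}\Pi,\qquad\frac1n\,\Pi Z^TD_\varphi\Xi\to\mathbb E[\chi(r)\varphi(J+1)]\,\Pi .\tag{17}$$
Each entry is $1/n$ times a sum over finitely many connected shapes, in which we mark every node. By (16), only trees contribute to the limit of the mean.

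For the first matrix, these trees are two paths that separate after $m<t$ steps, or that coincide. For the second, there is a single path. The stem and branch rules give the stated limits.

In the second moment, two diagrams that meet form a connected graph and contribute $O(1/n)$. For disjoint diagrams, the values multiply. The variances therefore tend to zero, which proves (17).

**Two long paths.** The quantity $\|\hat Y\|_F^2$ is a sum over pairs of paths of length $L$ with the same endpoints. Their intersection consists of $\nu+1$ disjoint subpaths, possibly reduced to single nodes, and $|V_H|-e_H=1-\nu$. Mark the ends of these subpaths. The shared chains are double, the others are simple, and we may take $k=3\nu+2$.

- If $\nu=0$, the paths coincide. The contribution is $O(n\delta^L)=o(1)$.
- If $\nu\ge2$, a shape is determined by the length, the two positions and the orientation of each shared subpath. These shapes contribute at most $\sum_{\nu\ge2}n^{1-\nu}(CL^3)^{\nu+1}=o(1)$.
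- If $\nu=1$, the paths share their first $m_1$ and last $m_2$ edges, and are otherwise disjoint. The contribution is $O(\delta^{m_1+m_2})$. For fixed $m_1,m_2$ and large $n$, the bridge and stem rules give the value $(a-b)^2(K-1)\,q_{m_1}q_{m_2}$.

By dominated convergence,
$$\mathbb E\|\hat Y\|_F^2\to(a-b)^2(K-1)\,q^2.\tag{18}$$

**One long path and two short paths.** The quantity $\mathrm{tr}(\Xi^T\hat Y\Xi)$ is a sum over a path of length $L$ and two paths of length $t$, one starting at each of its ends. The scalar product of the two terminal vectors is a sum of $K$ products of node functions. Mark all the nodes of the short paths. All chains are then simple, and $k=O(t)$.

There are $L^{O(t)}$ shapes, so those containing a cycle contribute $o(n)$ by (16).

In a tree shape with $L>2t+\ell$, the short paths follow the long one for $m_1,m_2\le t$ steps and have no other intersection. The three rules give the value $(a-b)(K-1)q_{m_1}q_{m_2}$, with $q_t$ replaced by $q_t(g_t/\lambda(1))$ when $m_1$ or $m_2$ equals $t$. Setting $\tilde q^{(t)}=\sum_{m<t}q_m+q_t(g_t/\lambda(1))$, we obtain
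$$\frac1n\,\mathbb E\big[\mathrm{tr}(\Xi^T\hat Y\Xi)\big]\to(a-b)(K-1)\big(\tilde q^{(t)}\big)^2.\tag{19}$$

### C.4 Eigenvectors

Let $R_t=\hat Y-\frac{a-b}n\,\Xi\Xi^T$. By (6), both $q^{(t)}$ and $\tilde q^{(t)}$ equal $q+O(\delta^t)$. Combining (17), (18) and (19),
$$\lim_n\mathbb E\|R_t\|_F^2=(a-b)^2(K-1)\Big(q^2-2\big(\tilde q^{(t)}\big)^2+\big(q^{(t)}\big)^2\Big)=O(\delta^t).\tag{20}$$

We use the following form of the Davis–Kahan theorem [19, Lemma 5.1]. Let $A$ and $A'$ be symmetric, where $A$ has rank $k$ and its nonzero eigenvalues have modulus at least $\mu$. Let $U$ and $U'$ contain their $k$ leading orthonormal eigenvectors. Then, for some orthogonal $P$,
$$\|U'-UP\|_F\le\frac{2\sqrt{2k}}{\mu}\,\|A'-A\|.$$

Let $V\in\mathbb R^{K\times(K-1)}$ have orthonormal columns, with $VV^T=\Pi$. We have $\Xi=\Xi\Pi$. By (17), the matrix $\frac{a-b}n\Xi\Xi^T$ has rank $K-1$ w.h.p., and its nonzero eigenvalues tend to $(a-b)q^{(t)}$. Moreover, $\Xi V/\sqrt{nq^{(t)}}$ is within $o_P(1)$ of an orthonormal basis of its range. Hence, for some orthogonal $P$,
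$$\Big\|\hat U-\frac{\Xi VP}{\sqrt{nq^{(t)}}}\Big\|_F\le C\|R_t\|_F+o_P(1).$$
The constant does not depend on $t$, because $q^{(t)}\ge q_0$.

Multiply by $n^{-1/2}\Pi Z^TD_\varphi$, whose norm is bounded, and use (17). This gives
$$\Big\|\frac{\Pi Z^TD_\varphi\hat U}{\sqrt n}-\frac{\mathbb E[\chi(r)\varphi(J+1)]}{\sqrt{q^{(t)}}}\,VP\Big\|_F\le C\|R_t\|_F+o_P(1).$$
The Gram matrix of the first term is the matrix of Theorem 3, and the Gram matrix of $VP$ is $I_{K-1}$. Letting $n\to\infty$ and then $t\to\infty$, the theorem follows from (20) and Markov's inequality. ∎
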